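\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\GF}{\mathsf{GF}}
\newcommand{\Bayes}{\mathsf{Bayes}}
\newcommand{\Gauss}{\mathsf{Gauss}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\ols}{\hat\theta_{\mathsf{OLS}}}
\newcommand{\Ols}{\hat\Theta_{\mathsf{OLS}}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

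\title{\textbf{Implicit Bias as Posterior Sampling\\ in Balanced Linear Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A balanced linear network that is trained by gradient flow until it interpolates retains part of its initialization, amplified by a factor that depends on the labels. If the initialization is random and symmetric, this part is known to add to the risk. We ask for its distribution, and find that it is close to a Bayesian posterior. Consider a network with $L$ layers and $q$ outputs, trained on $n$ linearly independent inputs in $\R^p$. For all labels and all initialization scales, its predictions at any $t$ test points are within $O(Lq\sqrt{t/(p-n)})$, in total variation, of the posterior predictions of a linear network with Gaussian weights. The Bayesian network has width $p$, whatever the width of the trained one. No noise is injected, and training need not be lazy. For one output, the condition $L^2t=o(p-n)$ cannot be relaxed in general, but in the benign overfitting regime the two laws of the entire parameter vector merge. We also find the limiting excess risk at every depth, and the depth at which overfitting stops being benign.
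\end{abstract}

\tableofcontents

\section{Introduction}

An overparameterized model can fit its training data in many ways, and two procedures for choosing among them have been studied closely. The first is gradient-based training. Much is known about its implicit bias in linear networks \cite{ACH18,YKM21,Azu21,MTVM21,SBG21}, and about its ability to fit noisy labels without harming prediction \cite{BLLT20,TB23,CLB22,CL23}.

The second procedure draws the weights from a Gaussian prior and conditions on fitting the data. For linear networks of finite width, Li and Sompolinsky \cite{LS21} showed by a saddle point calculation that the posterior covariance is that of a Gaussian process times a label-dependent factor, which solves a \emph{kernel renormalization} equation. Hanin and Zlokapa \cite{HZ23} gave a rigorous treatment for one output. It has often been asked whether the two procedures agree \cite{MVSL21,LM25}. They do for a model that is linear in its parameters \cite{MHTG17}, and this extends to suitably modified networks in the lazy regime \cite{HLT20,Zan26}. In those cases the spread of the trained models does not depend on the labels at all, and the Bayesian reading of that spread has been disputed \cite{You26}. Beyond the lazy regime, published guarantees that we know of add noise to the training dynamics \cite{WGSK23}.

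Our starting point is the work of Chatterji, Long and Bartlett \cite{CLB22} on balanced two-layer linear networks. Let $\theta(0)\in\R^p$ be the initial linear map and put $w=\theta(0)/\sqrt{\|\theta(0)\|}$. By a result of Azulay et al.\ \cite{Azu21}, gradient flow selects the interpolant that minimizes $\|\theta\|^{3/2}-\frac32w^\top\theta$. Lemma~4.1 of \cite{CLB22} solves this problem:\footnote{The factor $3/2$ is needed for an interpolating initial point to be its own limit. It is absent in \cite{CLB22}, where restoring it only rescales $\theta(0)$. Their $w$ and $\alpha^\star$ correspond to our $\frac32w$ and $\frac23\sqrt a$.}
\begin{equation}\label{e:clb}
\hat\theta=\ols+\sqrt a\,P^\perp w,\qquad\text{where}\qquad a^2-\|P^\perp w\|^2a=\|\ols\|^2 .
\end{equation}
Here $\ols$ is the minimum norm interpolant and $P^\perp$ projects onto the null space of the data matrix. They showed that label noise makes $a$ large, and that a symmetric random initialization never has smaller expected risk than $\ols$. From that point of view, the second term in \eqref{e:clb} is an error. But suppose that $w\sim\cN(0,\nu^2I_p)$, and replace $\|P^\perp w\|^2$ by its mean $(p-n)\nu^2$. The quadratic in \eqref{e:clb} then becomes the kernel renormalization equation of a Bayesian network with exactly $p$ hidden units. Is the error term a draw from that network's posterior?

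We prove that it nearly is, for every dataset, and that the same holds for deeper networks and for several outputs. With several outputs we know of no analogue of \eqref{e:clb}, but the \emph{law} of the limit can be determined without one. For one output we identify how many test points are needed to tell the two laws apart. We also show that the noise which makes $a$ large makes the laws indistinguishable even from the whole vector $\hat\theta$. Finally, we compute how much risk a random initialization adds. The amount increases with depth, up to the noise variance.

The proof shows that both laws approximately solve one matrix equation. For gradient flow, the equation comes from conservation laws. These determine the limit up to an unknown rotation, which has little effect because it acts on a matrix that is nearly a multiple of the identity. A contraction argument on the cone of positive definite matrices then turns an approximate solution into a multiplicative error bound. For the posterior, the equation locates the mode of a chain of Wishart matrices, and an integration by parts gives concentration around it.

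As a by-product, we obtain a non-asymptotic form of kernel renormalization for several outputs, with an error that is uniform in the data (Lemma~\ref{l:posterior}). The closest results we know are the asymptotics for one output in \cite{HZ23} and the exact Wishart mixture representation of Bassetti et al.\ \cite{Bas24}.

Section~\ref{s:prelim} describes the setting and Section~\ref{s:main} states the results. The theorems are proved in Section~\ref{s:proofs} and the propositions in Section~\ref{s:props}. Section~\ref{s:discussion} lists some open questions.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, $\preceq$ for the semidefinite order and $\TV$ for total variation distance. For positive definite matrices $K$ and $K'$, let
\[
\Delta(K,K'):=\|\log(K^{-1/2}K'K^{-1/2})\| .
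\]
This is the geodesic distance of the Riemannian metric in which a tangent vector $H$ at $K$ has length $\|K^{-1/2}HK^{-1/2}\|$ \cite[Chapter~6]{Bha07}. The letter $c$ stands for a positive absolute constant whose value can change from line to line.

\subsection{The setting}
The inputs are the rows of $X\in\R^{n\times p}$ and the labels are the columns of $Y\in\R^{q\times n}$. A network with $L\ge2$ layers computes $x\mapsto\Theta x$, where $\Theta=W_L\cdots W_1$. Its hidden widths are arbitrary integers that are at least $q$. All layers are trained by gradient flow on $\cL=\frac12\|\Theta X^\top-Y\|^2$. The weights are \emph{balanced} if $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l<L$. Put
\begin{gather*}
d:=p-n,\qquad\gamma:=1-1/L,\qquad P:=X^\top(XX^\top)^{-1}X,\qquad P^\perp:=I-P,\\
\Ols:=Y(XX^\top)^{-1}X,\qquad R:=\Ols\Ols^\top .
\end{gather*}
When $q=1$ we write $\theta=\Theta^\top$ and $\rho:=\|\ols\|$.

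Fix a scale $\nu>0$. We use two assumptions.
\begin{itemize}
\item[(A.1)] The matrix $X$ has rank $n$, and $d\ge q$.
\item[(A.2)] The initial weights are balanced, with $\Theta(0)=(NN^\top)^{(L-1)/2}N$ for a random $N\in\R^{q\times p}$ that is independent of the data. Either the entries of $N$ are independent $\cN(0,\nu^2)$ variables (\emph{Gaussian initialization}), or $N$ is uniform subject to $NN^\top=p\nu^2I$ (\emph{spherical initialization}).
\end{itemize}
For $L=2$ and $q=1$, the vector $N^\top$ is the $w$ of \eqref{e:clb}. Let $\kappa:=(p\nu^2)^{L/2}$. This is the norm of each row of $\Theta(0)$ under spherical initialization.

We compare three laws on the affine space $\{\Theta:\Theta X^\top=Y\}$. In each of them the data are held fixed.

\begin{definition}
The law of the limit $\hat\Theta$ of gradient flow is denoted by $\GF$.
\end{definition}

\begin{definition}
Consider a network with $L$ layers, all hidden widths equal to $p$, and independent $\cN(0,\nu^2)$ weights. Its posterior $\Bayes$ is the law on $\{\Theta:\Theta X^\top=Y\}$ whose density is proportional to the prior density of $\Theta$.
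\end{definition}

This is the zero-noise posterior of \cite{LS21,HZ23}. The usual fan-in prior has $\nu^2=1/p$, so that $\kappa=1$.

\begin{definition}
Let $A$ be the unique symmetric matrix with
\begin{equation}\label{e:A}
A^L-d\nu^2A^{L-1}=R,\qquad A\succeq d\nu^2I .
\end{equation}
The law of $\Ols+A^{(L-1)/2}N'P^\perp$, where $N'$ has independent $\cN(0,\nu^2)$ entries, is denoted by $\Gauss$.
\end{definition}

The matrix $A$ exists and is unique because $a\mapsto a^L-d\nu^2a^{L-1}$ is an increasing bijection from $[d\nu^2,\infty)$ to $[0,\infty)$.

For two laws of $\Theta$ and $1\le t\le d$, let $\TV_t$ be the total variation distance between the induced laws of $(\Theta x_1',\dots,\Theta x_t')$, maximized over test points $x_1',\dots,x_t'\in\R^p$. The test points may depend on the data. For the three laws above, $\TV_d=\TV$.

Corollary~\ref{c:benign} and Theorem~\ref{t:risk} concern random data with $q=1$, in the model of \cite{BLLT20,CLB22}.
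\begin{itemize}
\item[(A.3)] The samples are independent copies of $(x,y)$. Here $x=\Sigma^{1/2}u$, the matrix $\Sigma$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_p>0$, and $u$ has independent sub-Gaussian coordinates with mean zero and variance one. Given $x$, the noise $y-x^\top\theta^\star$ is sub-Gaussian with mean zero and variance $\sigma^2>0$. The sub-Gaussian constants and $\sigma$ do not depend on $n$.
\item[(A.4)] Let $s_k:=\sum_{i>k}\lambda_i$ and $r_k:=s_k/\lambda_{k+1}$. For some $k=k_n$, each of $k/n$, $n/r_k$ and $\|\theta^\star\|^2s_k/n$ tends to zero as $n\to\infty$.
\end{itemize}
The excess risk is $\Risk(\theta):=(\theta-\theta^\star)^\top\Sigma(\theta-\theta^\star)$. Under these assumptions (A.1) holds with probability tending to one, and $\ols$ overfits benignly (Lemma~\ref{l:data}). Also $n/p\to0$, since $p\ge r_k$.

\section{Main results}\label{s:main}

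Our main theorem says that gradient flow and the posterior make nearly the same random predictions.

\begin{theorem}\label{t:main}
Under (A.1) and (A.2), gradient flow converges almost surely to an interpolant, and for every $1\le t\le d$,
\[
\TV_t(\GF,\Bayes)\le\TV_t(\GF,\Gauss)+\TV_t(\Gauss,\Bayes)\le cLq\sqrt{\frac td}.
\]
\end{theorem}

The bound does not involve the labels, the scale $\nu$, the conditioning of $X$ or $R$, or the width of the trained network. In particular it covers small initializations, from which the weights move by much more than their initial size. For example, if $q=1$ and $\rho^{2/L}\gg\kappa^{2/L}$, then \eqref{e:A} gives $A\approx\rho^{2/L}$. Training then multiplies the variance of the predictions in unseen directions by about $(\rho/\kappa)^{2\gamma}$, and conditioning multiplies it by the same factor.

For $q=1$, equation \eqref{e:A} can be written
\[
1-\frac{A}{p\nu^2}=\frac np\left(1-\frac{\rho^2}{n\nu^2A^{L-1}}\right).
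\]
This is the equation of \cite{LS21}, with their ratio of sample size to width equal to $n/p$. Thus the input dimension plays the role in gradient flow that the width plays in Bayesian inference.

For one output we can also compare the laws of the entire vector $\theta$.

\begin{theorem}\label{t:whole}
Under (A.1) and (A.2), with $q=1$ and Gaussian initialization:
\begin{enumerate}
\item[(i)] $\TV(\GF,\Bayes)\le cL(\kappa/\rho)^{2/L}$;
\item[(ii)] if $d\ge L+2$, then $\Bayes(E)\le cL^{3/2}\,\GF(E)$ for every event $E$.
\end{enumerate}
\end{theorem}

Neither bound depends on the dimension. By (ii), any high-probability guarantee for gradient flow transfers to the posterior. Part (i) applies when the interpolant is long, and fitting noise makes it long. Combining it with Lemma~\ref{l:data} gives the following.

\begin{corollary}\label{c:benign}
Under (A.2)--(A.4), with Gaussian initialization and fixed $L$,
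\[
\TV(\GF,\Bayes)=O_P\!\left(\Big(\frac{\kappa^2s_k}{\sigma^2n}\Big)^{1/L}\right).
\]
\end{corollary}

For two layers and bounded $\kappa$ this is $O_P(\sqrt{s_k/n})$. So the condition $s_k/n\to0$, which controls the bias in \cite{CLB22}, also makes their estimator, started from a Gaussian $w$, asymptotically a posterior sample.

The lower bound of \cite{CLB22} says that a symmetric random initialization can only add to the expected risk. The next theorem determines how much a spherical initialization adds, uniformly in the depth.

\begin{theorem}\label{t:risk}
Assume (A.2)--(A.4), with spherical initialization. Let $L$ and $\kappa$ depend on $n$ in any way such that $\cE_0:=\kappa^2s_k/(p\sigma^2)\le1$. Let $\cE\in(0,1]$ be the solution of
\begin{equation}\label{e:risk}
\cE=\cE_0\left(1-\frac np+\frac n{p\cE}\right)^{L-1}.
\end{equation}
Then $\Risk(\hat\theta)=\sigma^2\cE+o_P(1)$. In particular:
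\begin{enumerate}
\item[(i)] $\Risk(\hat\theta)\to0$ in probability if and only if $\log(1/\cE_0)/(1+Ln/p)\to\infty$;
\item[(ii)] if $Ln/p\to\infty$ and $\log(1/\cE_0)/(Ln/p)\to\ell\in[0,\infty)$, then $\Risk(\hat\theta)\to\sigma^2/(1+\ell)$ in probability.
\end{enumerate}
\end{theorem}

As an example, let $\Sigma$ have a fixed number of unit eigenvalues and let the others equal $1/p$. Take $p=\lceil n\log n\rceil$ and $\kappa=\|\theta^\star\|=1$. Overfitting is benign exactly when $L=o(\log^2n)$. When $L\gg\log^2n$ the excess risk tends to $\sigma^2$, so overfitting is tempered in the sense of \cite{Mal22}.

Chatterji and Long \cite{CL23} showed that deep linear networks can overfit benignly from suitably small initializations. Part (i) says exactly how small a spherical balanced one must be. The threshold also has a Bayesian meaning. The quantity $Ln/p$ is the effective depth of \cite{HZ23} at width $p$, and $\cE=1$ corresponds to their evidence-maximizing posterior.

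Next we show that the ranges in Theorems~\ref{t:main} and \ref{t:whole} cannot be enlarged.

\begin{proposition}\label{p:lower}
Assume (A.1) and (A.2), with $q=1$ and Gaussian initialization, and let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $L$ is fixed, $t/d\to\tau\in(0,1]$ and $1-\gamma d\nu^2/A\to b$, then
\[
\TV_t(\GF,\Bayes)\to\TV\Big(\cN\big(0,\,1-\tau+\tau/b^2\big),\;\cN\big(0,\,1-\tau+\tau/b\big)\Big).
\]
\item[(ii)] If $Y=0$, $L\to\infty$ and $L^2t/d$ has a finite positive limit, then $\liminf\TV_t(\GF,\Bayes)>0$.
\end{enumerate}
\end{proposition}

\begin{remark}
By \eqref{e:A}, $\max\{d\nu^2,\rho^{2/L}\}\le A\le d\nu^2+\rho^{2/L}$. So $b\in[1/L,1]$, and the limit in (i) is positive whenever $\rho^{2/L}=O(d\nu^2)$. Together with (ii), this shows that the condition $L^2t=o(d)$ from Theorem~\ref{t:main} cannot be relaxed. If $\tau=1$, $n\le p/2$ and $\rho/\kappa\ge1$ is fixed, the limit has order $(\kappa/\rho)^{2/L}$, as in Theorem~\ref{t:whole}(i).
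\end{remark}

For two layers, the standard unbalanced initialization leads to the same posterior.

\begin{proposition}\label{p:fanin}
Assume (A.1), with $L=2$, $q=1$ and $m$ hidden units. In place of (A.2), let the initial weights be independent, with law $\cN(0,\nu^2)$ in the first layer and $\cN(0,p\nu^2/m)$ in the second. Define $\hat\theta$ arbitrarily if the flow does not converge. Then
\[
\TV_t(\GF,\Bayes)\le c\sqrt t\left(\frac1{\sqrt m}+\frac{m+n}p\right).
\]
\end{proposition}

\begin{remark}
The choice $\nu^2=1/p$ is the usual fan-in initialization. The Bayesian network in this statement still has width $p$, even though the bound is useful only when $m\ll p$.
\end{remark}

\section{Proof details}\label{s:proofs}

Theorem~\ref{t:main} rests on three lemmas. Lemma~\ref{l:flow} shows that the limit of gradient flow satisfies a perturbed form of \eqref{e:A}. Lemma~\ref{l:contraction} shows that \eqref{e:A} is stable under such perturbations. Lemma~\ref{l:posterior} shows that the posterior concentrates at its solution. We combine them in Section~\ref{ss:main}, and then prove the other two theorems.

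\paragraph{A note about scale and coordinates.} Dividing the weights by $\nu$ and the labels by $\nu^L$ changes only the speed of the flow, and rescales our three laws in the same way. We therefore take $\nu=1$, except in Section~\ref{ss:risk}. Every interpolant has the form $\Ols+Z$ with $Z=\Theta P^\perp$. Using an orthonormal basis of the null space of $X$, we view $Z$ as a $q\times d$ matrix. We write $M:=ZZ^\top$, so that $\Theta\Theta^\top=R+M$.

\subsection{The limit of gradient flow}

The conservation laws used here are standard \cite{ACH18,YKM21}. For one output, the identity in the next lemma is due to \cite{CLB22} when $L=2$ and to \cite[Theorem~5.2]{SBG21} in general, in both cases assuming convergence.

\begin{lemma}\label{l:flow}
Let $G:=NP^\perp N^\top$. Almost surely, gradient flow converges to an interpolant for which
\[
(R+M)^{-\gamma/2}\,M\,(R+M)^{-\gamma/2}\quad\text{has the same eigenvalues as }G .
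\]
Moreover $Z=M^{1/2}U$, where $U$ is independent of $M$ and is uniform among $q\times d$ matrices with orthonormal rows.
\end{lemma}

\begin{proof}
Since $d\ge q$, the least eigenvalue $g$ of $G$ is almost surely positive.

At a balanced point the column space of $W_l$ is the row space of $W_{l+1}$. Initially these spaces have dimension $q$, and the flow never leaves them. So we may take all hidden widths to be $q$. Applying the polar decomposition to $W_L,\dots,W_2$ in turn, we may choose bases in which $W_l(0)=(NN^\top)^{1/2}$ for $l\ge2$, and hence $W_1(0)=N$.

The matrices $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are constant along the flow, so the weights stay balanced. Let $V:=W_L\cdots W_2$. Since $\dot W_1=-V^\top(\Theta X^\top-Y)X$, we have $W_1P^\perp=NP^\perp$ at all times, and so $W_1W_1^\top\succeq G$. Balanced layers have the same singular values, so every layer has singular values at least $\sqrt g$. Therefore
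\[
\|\nabla\cL\|^2\ge\|\dot W_1\|^2\ge C\cL,\qquad C:=2g^{L-1}\lambda_{\min}(XX^\top)>0 .
\]
Thus $\cL$ decays exponentially. Also, while $\cL>0$, the time derivative of $\sqrt{\cL}$ is at most $-\frac12\sqrt C\,\|\nabla\cL\|$. So the trajectory has finite length and converges to an interpolant.

Balancedness gives $W_{l+1}(W_lW_l^\top)^jW_{l+1}^\top=(W_{l+1}W_{l+1}^\top)^{j+1}$. By induction,
\[
VV^\top=(W_LW_L^\top)^{L-1}\qquad\text{and}\qquad\Theta\Theta^\top=(W_LW_L^\top)^L .
\]
At the limit, therefore, $V=(R+M)^{\gamma/2}Q$ for some orthogonal $Q$. Since $Z=VNP^\perp$, we get
\[
M=(R+M)^{\gamma/2}\,QGQ^\top\,(R+M)^{\gamma/2},
\]
which is the first claim.

Let $O$ be an orthogonal map of $\R^p$ that fixes every row of $X$. Replacing $N$ by $NO$ preserves the law of $N$, and replaces $W_1$ by $W_1O$ at all times. Hence $U:=M^{-1/2}Z$ is such that $(M,UO)$ and $(M,U)$ have the same law. Averaging over $O$ gives the second claim.
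\end{proof}

\subsection{Stability of the renormalization equation}

We have no formula for $Q$, so we need an estimate that ignores it. The next lemma provides one. It combines two classical contraction properties of $\Delta$ \cite{Bou93,Bha07}, whose short proofs we include.

\begin{lemma}\label{l:contraction}
The map $F(M):=d(R+M)^\gamma$ is $\gamma$-Lipschitz with respect to $\Delta$ and fixes $dA^{L-1}$. Consequently, every positive definite $M$ satisfies
\[
\Delta(M,dA^{L-1})\le L\,\Delta(M,F(M)).
\]
\end{lemma}

\begin{proof}
It is enough to bound the effect of $F$ on the lengths of tangent vectors. Multiplication by $d$ is an isometry. Adding $R$ does not increase lengths, because $C:=(R+K)^{-1/2}K^{1/2}$ has $\|C\|_{op}\le1$ and
\[
(R+K)^{-1/2}H(R+K)^{-1/2}=C\,K^{-1/2}HK^{-1/2}\,C^\top .
\]
For the map $K\mapsto K^\gamma$, work in a basis in which $K$ is diagonal with entries $k_i$. Its derivative multiplies $H_{ij}$ by the divided difference $(k_i^\gamma-k_j^\gamma)/(k_i-k_j)$. So it multiplies the $(i,j)$ entry of the normalized tangent vector by
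\[
\frac{(k_i^\gamma-k_j^\gamma)/(k_ik_j)^{\gamma/2}}{(k_i-k_j)/(k_ik_j)^{1/2}}=\frac{\sinh(\gamma x)}{\sinh x}\in(0,\gamma],\qquad x=\tfrac12\log(k_i/k_j).
\]
This proves the Lipschitz bound. By \eqref{e:A}, $F(dA^{L-1})=d(A^L)^\gamma=dA^{L-1}$. Finally,
\[
\Delta(M,dA^{L-1})\le\Delta(M,F(M))+\gamma\,\Delta(M,dA^{L-1}),
\]
and $1-\gamma=1/L$.
\end{proof}

\subsection{Concentration of the posterior covariance}

We first recall the mixture representation of the posterior (see \cite{Bas24}). In the Bayesian network, let $K_0:=I_q$ and
\[
K_j:=(W_L\cdots W_{L-j+1})(W_L\cdots W_{L-j+1})^\top,\qquad1\le j\le L-1 .
\]
Under the prior this is a Markov chain. Given $K_{j-1}$, the matrix $K_j$ is Wishart with $p$ degrees of freedom and scale $K_{j-1}$. Its density with respect to the congruence-invariant measure $\mu(\dd K)=(\det K)^{-(q+1)/2}\dd K$ is a constant times
\[
\det(K_{j-1}^{-1}K_j)^{p/2}\exp\big(-\tfrac12\Tr(K_{j-1}^{-1}K_j)\big).
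\]
Given the chain, the columns of $\Theta$ are independent $\cN(0,K_{L-1})$ vectors, in any orthonormal basis of $\R^p$. Conditioning on the data fixes $n$ of them. So under the posterior, the chain has density proportional to
\begin{equation}\label{e:chain}
(\det K_{L-1})^{d/2}\exp\Big(-\frac12\sum_{j=1}^{L-1}\Tr(K_{j-1}^{-1}K_j)-\frac12\Tr(K_{L-1}^{-1}R)\Big),
\end{equation}
and given the chain, the columns of $Z$ are independent $\cN(0,K_{L-1})$ vectors. For $R=0$, expression \eqref{e:chain} describes the same Wishart chain with $d\ge q$ degrees of freedom in place of $p$. For other $R$ it is smaller. In particular it is integrable, so $\Bayes$ is well defined.

\begin{lemma}\label{l:posterior}
If $Lq\le\sqrt d$, then under the posterior $\E\,\Delta(K_{L-1},A^{L-1})\le5Lq/\sqrt d$.
\end{lemma}

\begin{proof}
Write $K_j=A^{j/2}e^{H_j}A^{j/2}$ with $H_j$ symmetric, so that $H_0=0$ and $\|H_j\|=\Delta(K_j,A^j)$. Let $\omega:=\max_j\|H_j\|$. We will bound $\E\omega$. It is finite, by comparison with the chain with $d$ degrees of freedom, in which each $\Delta(K_{j-1},K_j)$ has finite mean.

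The Jacobian of the matrix exponential turns $\mu$ into $J(H)\,\dd H$, where
\[
J(H)=\prod_{a<b}\frac{\sinh((h_a-h_b)/2)}{(h_a-h_b)/2}
\]
and the $h_a$ are the eigenvalues of $H$. Since $R=A^{L-1}(A-dI)$, it follows from \eqref{e:chain} that $\mathbf H=(H_1,\dots,H_{L-1})$ has a smooth Lebesgue density $f\propto e^{-\cU/2}\prod_jJ(H_j)$, with
\[
\cU=\sum_{j=1}^{L-1}\Tr\big(e^{-H_{j-1}}A^{1/2}e^{H_j}A^{1/2}\big)+\Tr\big((A-dI)e^{-H_{L-1}}\big)-d\,\Tr(H_{L-1}).
\]
For a function $\phi$ of $\mathbf H$, let $\cD\phi$ be the derivative of $\lambda\mapsto\phi(\lambda\mathbf H)$ at $\lambda=1$. We bound $\cD\cU$ from below pointwise, and from above in expectation.

\emph{The lower bound.} Let $(h_a^j,u_a^j)$ be the eigenpairs of $H_j$, and put
\[
x^j_{ab}:=h_a^j-h_b^{j-1},\qquad w^j_{ab}:=\big((u_a^j)^\top A^{1/2}u_b^{j-1}\big)^2 .
\]
The $j$th trace in $\cU$ equals $\sum_{a,b}w^j_{ab}\exp(x^j_{ab})$. Also $\sum_{a,b}w^j_{ab}x^j_{ab}=\Tr(AH_j)-\Tr(AH_{j-1})$, and these terms sum over $j$ to $\Tr(AH_{L-1})$. Scaling $\mathbf H$ does not change the eigenvectors, so
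\[
\cD\cU=\sum_{j,a,b}w^j_{ab}\,x^j_{ab}\big(e^{x^j_{ab}}-1\big)+\Tr\big((A-dI)H_{L-1}(I-e^{-H_{L-1}})\big).
\]
The last term is the trace of a product of two positive semidefinite matrices, so it is nonnegative. In the first we use $x(e^x-1)\ge x^2/(1+|x|)$.

The $w^j_{ab}$ are the squared entries of a matrix whose singular values are at least $\sqrt d$. By Lemma~\ref{l:ef}, they dominate $d$ times a doubly stochastic matrix. By Birkhoff's theorem, there is then a permutation $\pi$ such that the vector $x$ with coordinates $x^j_{a\pi(a)}$ satisfies
\[
\sum_{a,b}w^j_{ab}\frac{(x^j_{ab})^2}{1+|x^j_{ab}|}\ge d\sum_a\frac{x_a^2}{1+|x_a|}\ge d\,\frac{\|x\|^2}{1+\|x\|}.
\]
Now $\|x\|\ge\delta_j:=\big|\|H_j\|-\|H_{j-1}\|\big|$, and $\sum_j\delta_j\ge\omega$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:lowerD}
\cD\cU\ge d\sum_j\frac{\delta_j^2}{1+\delta_j}\ge d\,\frac{(\sum_j\delta_j)^2}{L+\sum_j\delta_j}\ge\frac{d\omega^2}{L+\omega}.
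\end{equation}

\emph{The upper bound.} Let $D=(L-1)q(q+1)/2\le Lq^2$ be the dimension of $\mathbf H$. Let $\phi$ be a smooth, compactly supported cutoff with values in $[0,1]$ and $\cD\phi\le0$. The divergence of the vector field $\phi f\mathbf H$ integrates to zero, so
\[
\E[\phi\,(D+\cD\log f)]=-\E[\cD\phi]\ge0 .
\]
Since $0\le x\coth x-1\le|x|$, we have
\[
0\le\cD\log J(H_j)\le\frac12\sum_{a<b}|h^j_a-h^j_b|\le\frac12q^{3/2}\omega .
\]
Letting $\phi$ increase to $1$, which is allowed because $\cD\cU\ge0$, gives
\begin{equation}\label{e:upperD}
\E[\cD\cU]\le Lq^2(2+\E\omega).
\end{equation}

The right side of \eqref{e:lowerD} is convex in $\omega$. So Jensen's inequality, \eqref{e:upperD} and $L\ge2$ give
\[
d(\E\omega)^2\le Lq^2(2+\E\omega)(L+\E\omega)\le\tfrac12L^2q^2(2+\E\omega)^2 .
\]
With $\epsilon=Lq/\sqrt d\le1$, this says that $\E\omega\le\epsilon(2+\E\omega)/\sqrt2$. Hence $\E\omega\le5\epsilon$.
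\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:main}

\begin{proof}
Convergence was shown in Lemma~\ref{l:flow}. We may assume that $Lq\sqrt{t/d}\le1$.

The predictions at $t$ test points are a fixed function of the restriction of $Z$ to a subspace of dimension $t$. All three laws of $Z$ are invariant under rotations on the right. So $\TV_t$ equals the distance between the laws of the first $t$ columns of $Z$. Under $\Gauss$ these columns have the law of $A^{(L-1)/2}N_t$, where $N_t$ is a standard Gaussian $q\times t$ matrix.

\emph{The posterior.} Under $\Bayes$ they have the law of $K_{L-1}^{1/2}N_t$, with independent factors. By Lemmas~\ref{l:gauss} and \ref{l:posterior},
\begin{equation}\label{e:bayesgauss}
\TV_t(\Bayes,\Gauss)\le\sqrt t\;\E\,\Delta(K_{L-1},A^{L-1})\le5Lq\sqrt{t/d}.
\end{equation}

\emph{Gradient flow.} Under $\GF$ they equal $(M/d)^{1/2}\sqrt d\,U_t$, where $U_t$ consists of the first $t$ columns of $U$ and is independent of $M$. By Lemma~\ref{l:del}, replacing $\sqrt d\,U_t$ by $N_t$ costs at most $cq^2t/d$ in total variation. By Lemmas~\ref{l:contraction} and \ref{l:flow},
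\[
\Delta(M/d,A^{L-1})\le L\,\Delta(M,F(M))=L\,\|\log(G/d)\| .
\]
Put $\epsilon:=\|G/d-I\|$. If $\epsilon\le1/2$, then $\|\log(G/d)\|\le2\epsilon$. We use Lemma~\ref{l:gauss} on this event and the trivial bound $1\le2\epsilon$ off it. This gives
\[
\TV_t(\GF,\Gauss)\le cq^2t/d+2L\sqrt t\;\E\epsilon .
\]

It remains to bound $\E\epsilon$. For both initializations $\E G=dI$. In the Gaussian case, the diagonal entries of $G$ have variance $2d$ and the others have variance $d$. In the spherical case, $G/p$ is a corner of a uniformly random projection of rank $d$, and the variances are
\[
\frac{2dn}{p+2}\le2d\qquad\text{and}\qquad\frac{dnp}{(p-1)(p+2)}\le d .
\]
So $\E\epsilon^2\le q(q+1)/d$. Since $q^2t/d\le Lq\sqrt{t/d}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:whole}}

Now let $q=1$, with Gaussian initialization. Both laws of $Z$ are spherically symmetric, so they differ only in the law of $T:=\log M$. Define the following functions of $T$:
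\[
a:=(\rho^2+M)^{1/L},\qquad\xi:=\frac M{a^{L-1}},\qquad\beta:=1-\frac{\gamma\xi}a=1-\frac{\gamma M}{\rho^2+M}\in[1/L,1].
\]
Then $\dd a/\dd T=\xi/L$ and $\dd\log\xi/\dd T=\beta$. In particular, $T\mapsto\xi$ is a diffeomorphism from $\R$ to $(0,\infty)$. By Lemma~\ref{l:flow}, $\xi\sim\chi_d^2$ under $\GF$.

\begin{lemma}\label{l:ratio}
There is a function $\vartheta$ with values in $[0,1]$ such that the log-density of $T$ under $\Bayes$ has derivative
\begin{equation}\label{e:score}
\tfrac12(d-\xi)-\vartheta(1-\beta).
\end{equation}
The density of $\Bayes$ with respect to $\GF$ is $r/\E_{\GF}[r]$, where
\[
r=(1+\xi\eta)\,e^{\psi(\xi)},\qquad\psi(d)=0,\qquad\psi'(\xi)=\frac\eta2(d-\xi-2\vartheta),
\]
and $\eta:=(1-\beta)/(\xi\beta)$ satisfies $0\le\eta\le L/\max\{\xi,\rho^{2/L}\}$.
\end{lemma}

\begin{proof}
Under the prior, $\theta\sim\cN(0,KI_p)$ given $K=b_2\cdots b_L$, where the $b_l$ are independent $\chi_p^2$ variables. Put $b_1:=\|\theta\|^2/K$. In the resulting integral for the prior density $\pi(\theta)$, the factor $K^{-p/2}$ cancels $\prod_{l\ge2}b_l^{p/2}$. Since $\|\theta\|^2=a^L$, the substitution $b_l=ae^{v_l}$ gives
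\[
\pi\propto\int e^{-(b_1+\dots+b_L)/2}\prod_{l=2}^L\frac{\dd b_l}{b_l}\propto\int_{v_1+\dots+v_L=0}e^{-\phi(v)}\,\dd v,\qquad\phi(v):=\frac a2\sum_{l=1}^Le^{v_l}.
\]
Let $\langle\cdot\rangle$ denote the average under the density proportional to $e^{-\phi}$ on this hyperplane. Then $\dd\log\pi/\dd a=-\langle\phi\rangle/a$. On the hyperplane, $\phi$ is convex, with minimum $\phi(0)=aL/2$. Convexity and integration by parts give
\[
0\le\langle\phi\rangle-\phi(0)\le\langle v^\top\nabla\phi\rangle=L-1 .
\]
So $\dd\log\pi/\dd a=-L/2-(L-1)\vartheta/a$ with $\vartheta\in[0,1]$. Up to a constant, the log-density of $T$ under $\Bayes$ is $\frac d2T+\log\pi$. Differentiating it gives \eqref{e:score}.

Under $\GF$, the density of $T$ is proportional to $\beta\,\xi^{d/2}e^{-\xi/2}$. The logarithm of $\xi^{d/2}e^{-\xi/2}$ has derivative $\beta(d-\xi)/2$ in $T$. Subtracting this from \eqref{e:score} and dividing by $\dd\xi/\dd T=\xi\beta$ gives $\psi'$. Finally, $1/\beta=1+\xi\eta$ and $\eta=\gamma/(a\beta)\le L/a$, while $a\ge\max\{\xi,\rho^{2/L}\}$.
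\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:whole}]
The function $\psi$ is nondecreasing for $\xi\le d-2$ and nonincreasing for $\xi\ge d$. Hence
\begin{equation}\label{e:suppsi}
\sup\psi\le\int_{\max\{d-2,0\}}^d\frac{\eta}2(\xi-d+2)\,\dd\xi .
\end{equation}

(i) Let $\eta_0:=L\rho^{-2/L}$. Since $d\le p=\kappa^{2/L}$, it is enough to prove the bound $c\eta_0d$, and we may assume that $\eta_0d\le1$. We have $\eta\le\eta_0$, so $\psi\le\eta_0$ by \eqref{e:suppsi}. Integrating $\psi'$ from $d$ gives a lower bound, and together
\[
1-\eta_0\big((\xi-d)^2/4+|\xi-d|\big)\le r\le e^{\eta_0}(1+\eta_0\xi).
\]
Since $\xi\sim\chi_d^2$, it follows that $\E_{\GF}|r-1|\le c\eta_0d$. Therefore
\[
\TV(\GF,\Bayes)=\frac12\,\E_{\GF}\Big|\frac r{\E_{\GF}[r]}-1\Big|\le\E_{\GF}|r-1|\le c\eta_0d .
\]

(ii) Now use $\eta\le L/\xi$. By \eqref{e:suppsi}, $\psi\le L/(d-2)\le1$, so $r=e^\psi/\beta\le eL$. On the interval $d\le\xi\le d+\sqrt{d/L}$ we have
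\[
\psi\ge-\frac Ld\Big(\frac d{4L}+\sqrt{\frac dL}\Big)\ge-\frac54 .
\]
The $\chi_d^2$ density is at least $c/\sqrt d$ on this interval. So $\E_{\GF}[r]\ge c/\sqrt L$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:risk}}\label{ss:risk}

\begin{proof}
The right side of \eqref{e:risk} is decreasing in $\cE$, tends to infinity at $0$, and equals $\cE_0\le1$ at $1$. So the solution is unique and lies in $(0,1]$.

Lemma~\ref{l:flow} holds at every scale. It gives $M=\zeta\kappa^{2/L}(\rho^2+M)^\gamma$, where $\zeta:=\|NP^\perp\|^2/\|N\|^2$ has the $\mathrm{Beta}(d/2,n/2)$ law. Raise this to the power $L$ and put $\hat\cE:=Ms_k/(\zeta p\sigma^2)$. The result is
\[
\hat\cE=h(\hat\cE),\qquad h(x):=\cE_0\Big(1+\frac np\Big(\frac{u_2}x-u_1\Big)\Big)^{L-1},\qquad u_1:=\frac{(1-\zeta)p}n,\quad u_2:=\frac{\rho^2s_k}{\sigma^2n}.
\]
Here $u_1$ has mean $1$ and variance at most $2/n$, and $u_2\to1$ in probability by Lemma~\ref{l:data}.

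Fix $\epsilon\in(0,1)$. Because $1/\cE\ge1$, with probability tending to one we have
\[
\frac{u_2}{(1+\epsilon)\cE}-u_1\le\frac1\cE-1\le\frac{u_2}{(1-\epsilon)\cE}-u_1 .
\]
On this event $h((1+\epsilon)\cE)\le\cE\le h((1-\epsilon)\cE)$, whatever the value of $L$. Since $h$ is decreasing, its fixed point lies between $(1-\epsilon)\cE$ and $(1+\epsilon)\cE$. Thus $\hat\cE/\cE\to1$ in probability.

Let $B:=P^\perp\Sigma P^\perp$. Given the data, $\hat\theta-\ols$ has the law of $\sqrt M\,g/\|g\|$, where $g$ is an independent standard Gaussian vector in the null space of $X$. The quadratic form $g^\top Bg$ has mean $\Tr(B)$ and variance at most $2\|B\|_{op}\Tr(B)$. By Lemma~\ref{l:data}, and since $\zeta p/d\to1$ in probability,
\[
\|\Sigma^{1/2}(\hat\theta-\ols)\|^2=(1+o_P(1))\frac{Ms_k}d=(1+o_P(1))\,\sigma^2\cE .
\]
The same lemma gives $\Risk(\ols)=o_P(1)$. Since $\cE\le1$, the triangle inequality yields $\Risk(\hat\theta)=\sigma^2\cE+o_P(1)$.

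Finally, fix $x\in(0,1)$. By monotonicity, $\cE\le x$ if and only if
\[
\log\frac1{\cE_0}\ge\log\frac1x+(L-1)\log\Big(1+\frac np\Big(\frac1x-1\Big)\Big).
\]
As $n/p\to0$, the last term is $(1+o(1))(1/x-1)(L-1)n/p$. This gives (i) and (ii).
\end{proof}

\section{Proofs of Propositions~\ref{p:lower} and \ref{p:fanin}}\label{s:props}

We again take $\nu=1$.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
(i) Under either law, the first $t$ coordinates of $Z$ are spherically symmetric, with squared norm $M\zeta$. Here $\zeta\sim\mathrm{Beta}(t/2,(d-t)/2)$ is independent of $M$, and $\zeta=1$ if $t=d$. So $\TV_t$ is the distance between the two laws of $T+\log\zeta$.

At $T_\star:=\log(dA^{L-1})$ we have $a=A$ and $\xi=d$. Let $v:=\sqrt{d/2}\,(T-T_\star)$. The function $\beta=\dd\log\xi/\dd T$ is $1$-Lipschitz in $T$. Therefore, uniformly for bounded $v$,
\[
\beta\to b,\qquad\frac{\xi-d}{\sqrt{2d}}\to bv,\qquad\frac{\dd}{\dd v}\,\frac{\xi-d}{\sqrt{2d}}=\frac{\xi\beta}d\to b .
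\]
Under $\GF$, the local limit theorem for $\chi_d^2$ shows that the density of $v$ converges pointwise to that of $\cN(0,b^{-2})$. Under $\Bayes$, equation \eqref{e:score} shows that the derivative of the log-density of $v$ converges locally uniformly to $-bv$. These laws are tight by Theorem~\ref{t:whole}(ii), so their densities converge pointwise to that of $\cN(0,b^{-1})$. By Scheff\'e's lemma, both limits hold in total variation.

The independent variable $\sqrt{d/2}\,\log(\zeta d/t)$ converges weakly to $\cN(0,1/\tau-1)$. Adding it preserves convergence in total variation, since convolution with a Gaussian density turns weak convergence into pointwise convergence of densities. The two limits are centered Gaussians with variances $b^{-2}+1/\tau-1$ and $b^{-1}+1/\tau-1$. Multiplying both variances by $\tau$ gives the claim.

(ii) Let $L^2t/d\to\ell\in(0,\infty)$ and let $g\sim\cN(0,I_d)$. Since $R=0$, Lemma~\ref{l:flow} shows that under $\GF$ the vector $Z$ has the law of $\|g\|^{L-1}g$. By \eqref{e:chain}, under $\Bayes$ it has the law of $\sqrt K\,g$, where $K$ is an independent product of $L-1$ independent $\chi_d^2$ variables. Consider the statistics
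\[
S:=\sqrt t\,\log\frac{\|Z_{1:t}\|^2}{td^{L-1}},\qquad S_0:=\sqrt t\,\log\frac{\|g_{1:t}\|^2}t .
\]
The laws of $S_0$ are tight, so we may pass to a subsequence along which they converge.

Under $\Bayes$, $\log(K/d^{L-1})$ has mean and variance $O(L/d)$. Since $tL/d\to0$, we get $S=S_0+o_P(1)$. Under $\GF$, since $t=o(d)$,
\[
S-S_0=\sqrt t\,(L-1)\log\frac{\|g\|^2}d=\sqrt\ell\;\frac{\|g_{t+1:d}\|^2-(d-t)}{\sqrt d}+o_P(1).
\]
The main term is independent of $S_0$ and converges to $\cN(0,2\ell)$. So $S$ has different weak limits under the two laws, and their distance stays bounded away from zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fanin}]
We control the weights through their imbalance, as in \cite{MTVM21}. We may assume that $m+n\le p/2$. Write $\theta=W^\top v$, with $W\in\R^{m\times p}$ and $v\in\R^m$, and let $W_0$ and $v_0$ be the initial values.

The pair $(v,WP)$ evolves autonomously, and is independent of $WP^\perp=W_0P^\perp$. So, given $(v_0,W_0P)$ for which the flow converges, $Z\sim\cN(0,KI_d)$, where $K$ is the limit of $\|v\|^2$. Put
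\[
\zeta:=\|W_0P\|_{op}^2,\qquad\epsilon:=\frac{\big|\|v_0\|^2-d\big|+2\zeta}d .
\]
We have $\E\zeta\le c(m+n)$ \cite[Section~4.4]{Ver18} and $\|v_0\|^2\sim(p/m)\chi_m^2$. Hence $\E\epsilon\le c(m^{-1/2}+(m+n)/p)$.

Suppose that $\epsilon\le1/2$. The matrix $D:=vv^\top-WPW^\top$ is conserved, so at all times
\[
vv^\top\succeq D\succeq v_0v_0^\top-\zeta I\qquad\text{and}\qquad D\preceq v_0v_0^\top .
\]
Testing the first relation against $v_0$ gives $\|v\|^2\ge\|v_0\|^2-\zeta\ge d/2$. So the flow converges to an interpolant, as in Lemma~\ref{l:flow}. Testing it against vectors orthogonal to $v$ shows that the component of $v_0$ orthogonal to $v$ has squared norm at most $\zeta$. Therefore $\xi:=v^\top Dv/\|v\|^2$ lies in $[\|v_0\|^2-2\zeta,\|v_0\|^2]$, and $|\xi/d-1|\le\epsilon$.

At the limit, $\rho^2=v^\top WPW^\top v=K^2-\xi K$. In the notation of Lemma~\ref{l:contraction}, this says that $F(\xi K)=dK$. That lemma, with $\gamma=1/2$, gives
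\[
\Delta(K,A)=\Delta(F(\xi K),F(dA))\le\tfrac12\Delta(\xi K,dA)\le\Delta(\xi K,dK)\le2\epsilon .
\]
By Lemma~\ref{l:gauss}, and the trivial bound when $\epsilon>1/2$, we get $\TV_t(\GF,\Gauss)\le2\sqrt t\,\E\epsilon$. Theorem~\ref{t:main} gives $\TV_t(\Gauss,\Bayes)\le c\sqrt{t/d}\le c\sqrt{t/m}$, which completes the proof.
\end{proof}

\section{Discussion}\label{s:discussion}

The multiplier $\alpha^\star$ of \cite{CLB22} was introduced to describe a bias toward the initialization. When the initialization is isotropic, it is also the scale of the posterior uncertainty of a Bayesian network of width $p$. The two descriptions involve different penalties. For two layers, gradient flow minimizes a tilt of $\|\theta\|^{3/2}$, whereas the proof of Lemma~\ref{l:ratio} shows that the matching prior decays like $\exp(-\|\theta\|/\nu^2)$.

The posterior in our results treats the labels as noiseless. Agreement with it does not by itself imply a small risk on noisy data, as Theorem~\ref{t:risk} shows. It would be interesting to know whether some form of early stopping corresponds to a posterior with a noisy likelihood.

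We do not claim that the dependence on $q$ in Theorem~\ref{t:main} is optimal, nor that the square root is the best rate inside its range. Extending Theorem~\ref{t:whole} to several outputs seems to require information about the rotation $Q$ in Lemma~\ref{l:flow}. We have treated independent Gaussian layers only at depth two, and our arguments do not apply to nonlinear activations.

\appendix

\section{Facts about random and deterministic matrices}

As above, $N_t$ is a $q\times t$ matrix of independent standard Gaussians.

\begin{lemma}\label{l:gauss}
For positive definite $K$ and $K'$, the laws of $K^{1/2}N_t$ and $K'^{1/2}N_t$ are within $\sqrt t\,\Delta(K,K')$ in total variation.
\end{lemma}

\begin{proof}
If $K^{-1}K'$ has eigenvalues $e^{h_i}$, the Hellinger affinity of the two laws is
\[
\prod_i\cosh(h_i/2)^{-t/2}\ge\exp\big(-t\Delta(K,K')^2/16\big).
\]
The square of the total variation distance is at most one minus the squared affinity, hence at most $t\Delta(K,K')^2/8$.
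\end{proof}

The next lemma is a weakened form of the bound of Diaconis, Eaton and Lauritzen.

\begin{lemma}[\cite{DEL92}]\label{l:del}
Let $U_t$ be the upper left $q\times t$ block of a uniformly random $d\times d$ orthogonal matrix. The laws of $\sqrt d\,U_t$ and $N_t$ are within $c\min\{q,t\}^2(q+t)/d\le2cq^2t/d$ in total variation.
\end{lemma}

\begin{lemma}[Elsner and Friedland \cite{EF95}]\label{l:ef}
If all singular values of $C\in\R^{q\times q}$ are at least $1$, then there is a doubly stochastic matrix $E$ with $C_{ab}^2\ge E_{ab}$ for all $a,b$.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, it is enough to show that $\sum_{a\in I,b\in J}C_{ab}^2\ge|I|+|J|-q$ for all index sets $I$ and $J$. The vectors $v$ supported on $J$ with $Cv$ supported on $I$ form a space of dimension at least $|I|+|J|-q$. On this space the $I\times J$ submatrix of $C$ does not decrease norms. So its squared Frobenius norm is at least that dimension.
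\end{proof}

\section{The minimum norm interpolant}

Estimates of the following kind appear in \cite{BLLT20,TB23,CLB22}. We derive the form that we need.

\begin{lemma}\label{l:data}
Under (A.3) and (A.4), $X$ has rank $n$ with probability tending to one. With $B=P^\perp\Sigma P^\perp$,
\[
\rho^2=(1+o_P(1))\frac{\sigma^2n}{s_k},\qquad\Tr(B)=(1+o_P(1))s_k,\qquad\|B\|_{op}=O_P\Big(\frac{s_k}n\Big),
\]
and $\Risk(\ols)=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\Sigma_1$ be the leading $k\times k$ block of $\Sigma$, and write the first $k$ columns of $X$ as $\Xi\Sigma_1^{1/2}$. Then $\Gamma:=XX^\top=\Xi\Sigma_1\Xi^\top+\Gamma_2$, where $\Gamma_2$ comes from the other columns. By \cite[Section~4.1]{CLB22}, with probability at least $1-2e^{-n}$, every eigenvalue of $\Gamma_2$ is $s_k(1+O(n/r_k+\sqrt{n/r_k}))$. In particular $X$ has rank $n$. By \cite[Theorem~4.6.1]{Ver18}, $\|\Xi^\top\Xi/n-I\|_{op}=o_P(1)$.

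Since $\Gamma-\Gamma_2$ is positive semidefinite with rank at most $k$, interlacing gives
\[
\Tr(\Gamma^{-1})=(1+o_P(1))\,n/s_k\qquad\text{and}\qquad\Tr(\Gamma^{-2})=O_P(n/s_k^2).
\]
Let $\epsilon$ be the noise vector, so that $\ols=P\theta^\star+X^\top\Gamma^{-1}\epsilon$. The second term has squared norm $\epsilon^\top\Gamma^{-1}\epsilon$. Given $X$, this has mean $\sigma^2\Tr(\Gamma^{-1})$ and variance $O(\Tr(\Gamma^{-2}))$. As $\|\theta^\star\|^2=o(n/s_k)$, the estimate for $\rho$ follows.

Split $B$ according to the first $k$ and the remaining eigenvalues of $\Sigma$. The second part has operator norm at most $\lambda_{k+1}=s_k/r_k$, and trace between $s_k-n\lambda_{k+1}$ and $s_k$. The first part has the same nonzero eigenvalues as
\[
E:=\Sigma_1-\Sigma_1\Xi^\top\Gamma^{-1}\Xi\Sigma_1=(\Sigma_1^{-1}+\Xi^\top\Gamma_2^{-1}\Xi)^{-1}.
\]
This is a $k\times k$ matrix with operator norm $O_P(s_k/n)$, which gives both estimates for $B$.

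Finally,
\[
\E[\Risk(\ols)\mid X]=\theta^{\star\top}B\theta^\star+\sigma^2\|\Sigma^{1/2}X^\top\Gamma^{-1}\|^2 .
\]
The first term is $O_P(\|\theta^\star\|^2s_k/n)$. The first $k$ rows of the matrix in the second term form $\Sigma_1\Xi^\top\Gamma^{-1}=E\Xi^\top\Gamma_2^{-1}$, which has squared Frobenius norm $O_P(k/n)$. The other rows contribute at most $\lambda_{k+1}\Tr(\Gamma^{-1})=O_P(n/r_k)$. All three bounds tend to zero by (A.4).
\end{proof}

\end{document}
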